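# A Nearly Sharp Lower Bound for Deterministic Minimization Over a Simplex by Pooling and Line Search

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider deterministic procedures that minimize a smooth, strongly convex function subject to $x_1\le\cdots\le x_n$. One step may minimize the function exactly along any line segment, or exactly over all points at which any chosen adjacent coordinates are equal. Each step reveals the minimizing point and every derivative there. For functions normalized on a cube containing the minimum, for large $n$, and for $2^{-n}\le\varepsilon\le n^{-80}$, we prove that accuracy $\varepsilon$ requires $\Omega(n\log(1/\varepsilon)/\log^2 n)$ steps in the worst case. This is sharp up to the factor $\log^2n$. In particular, finding the exact minimum requires $\Omega(n^2/\log^2n)$ steps.

## 1. INTRODUCTION

Estimation under order restrictions leads to the minimization of a convex function $f$ over the unbounded simplex

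$$S=\{x\in\mathbb R^n: x_1\le x_2\le\cdots\le x_n\}.$$

When $f$ has the form

$$f(x)=\sum_{i=1}^n f_i(x_i),\tag{1.1}$$

the problem is solved by pooling adjacent violators [1]. One minimizes without the inequalities, forces equality on an adjacent pair that is out of order, and repeats.

Saunders and Crawford [12] describe two approaches to functions not of the form (1.1). They prove the convergence of an iteration that shifts blocks of consecutive coordinates by exact line searches. They also assert that pooling still works, so that at most $n$ minimizations without order restrictions, each done by the method of Warga [15], give the minimum.

The pooling rule can in fact fail without (1.1). The function

$$x_1^2+\bigl((x_2-x_1)-2(x_3-x_2)-1\bigr)^2+(x_3-x_2+1)^2$$

has its unrestricted minimum at $(0,-1,-2)$ and its minimum over $S$ at $(0,1,1)$, so the first pair must not be pooled. One may still ask whether a better rule needs only about $n$ steps, if it may undo its poolings and mix them with line searches. We show that no deterministic rule does. For smooth, strongly convex functions normalized as in Section 2, and for $2^{-n}\le\varepsilon\le n^{-80}$, no such rule improves by more than a factor of order $\log^2 n$ on the $O(n\log(1/\varepsilon))$ gradient evaluations of the center of gravity method [8], [10].

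The classical lower bound of order $n\log(1/\varepsilon)$, due to Nemirovski and Yudin [9], assumes local information. It does not apply here: one pooling step can solve any problem whose minimum is interior, and $2^{n-1}$ such steps solve every problem exactly. Exponential bounds are known for particular rules in Wolfe's active-set method [4], [5], but they say nothing of other rules.

Bounds valid for all rules are known in a combinatorial model. The signs of the gaps and multipliers at the pooled minima form a unique sink orientation of a cube [6], [14]. For abstract orientations, Schurr and Szabó [13] proved an almost quadratic bound, recently raised to an almost cubic [16] and then a superpolynomial one [17]. Those bounds concern procedures that see only signs. Here the procedure sees the numbers themselves and may examine $f$ anywhere, and all answers must come from one convex function. We know of no earlier superlinear bound in this setting.

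We use several known devices. The function is built in response to the procedure and smoothed locally, as in [9], [7]. A fresh problem is hidden behind $O(\log n)$ coordinates at a smaller scale, as in [13], [3]. As in [3], the remaining coordinates are pushed one way or the other according to whether a query is too large or too small. The main new ingredient is a decision list, in the sense of [11], which keeps the hidden coordinates concealed for about $n/\log n$ steps and whose answers are exact minima of a convex function.

## 2. THE STEPS AND THE LISTS

We use the coordinates $(x_1,y)$, where $y_i=x_{i+1}-x_i$ for $i\in V_0=\{1,\dots,n-1\}$. Thus $S=\{y\ge0\}$. For $J\subset V_0$ let

$$E_J=\{x: y_i=0\text{ for all } i\notin J\}.$$

We consider functions $f$ on $\mathbb R^n$ with the following properties.

1° $f$ is infinitely differentiable and strongly convex.

2° $|f|\le1$ on $[-1,1]^n$, and the minima of $f$ over $S$ and over each $E_J$ lie in the interior of this cube.

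Such functions satisfy the hypotheses of [12].

A *pooling step* names a subspace $E=E_J$. A *line step* names a nonempty closed convex subset $E$ of a line in $\mathbb R^n$, possibly a single point. In both cases the answer is the minimizing point of $f$ on $E$, together with the value and all derivatives of $f$ there. Each block shift of [12] is a line step, and each application of Warga's method to a pooled problem is a pooling step.

A *procedure* chooses each step as an arbitrary function of the earlier answers, and finally outputs a point of $S$. Let $\mathcal N(n,\varepsilon)$ be the least number of steps with which some procedure guarantees a value within $\varepsilon$ of $\min_S f$ for every $f$ satisfying 1° and 2°.

Throughout, $n$ is sufficiently large, $\|\cdot\|$ is the maximum norm, and $y(H)=\sum_{i\in H}y_i$. A *plane* is an affine function of $y$. We put

$$\Gamma=n^3,\quad \Lambda=n^5,\quad Z=n^{19},\quad \omega=n^{-7},\quad \delta=n^{-9},\quad \sigma=n^{-26}.$$

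**Definition:** A *list* on $V\subset V_0$ is a collection of sets $T_a\subset V$, called *terms*, indexed by distinct integer *ranks* $a\in[0,n/2]$. Each term is of one of two kinds, *free* or *tied*. The term $T_0$ is empty and tied. Every free term is disjoint from all other terms.

A set $J\subset V$ *satisfies* a free term if it contains it, and a tied term if it is disjoint from it. Arrange the terms satisfied by $J$ in order of rank, and take the final run of terms of one kind. The least rank in this run is the *class* of $J$. We call $J$ *low* if the run is free and *high* if it is tied.

Thus $J$ has class $a$ exactly when it satisfies $T_a$ and the following two conditions hold.

(2.1) $J$ satisfies no term of the other kind with rank above $a$.

(2.2) If $J$ satisfies a term of the same kind with rank $b<a$, then it satisfies a term of the other kind with rank between $b$ and $a$.

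In particular, cutting off the list anywhere after rank $a$ preserves the class. So does lengthening the list, unless $J$ satisfies a new term of the other kind.

Let $P_a$ and $D_a$ be the unions of the free and of the tied terms of rank at most $a$. Define

$$\begin{aligned}
\lambda_a&=-\Gamma(n-a), & A_a&=P_a &&\text{if $T_a$ is free},\\
\lambda_a&=\Gamma(n-a), & A_a&=V\setminus D_a &&\text{if $T_a$ is tied}.
\end{aligned}$$

Distinct levels $\lambda_a$ differ by at least $\Gamma$, and $n^4/2\le|\lambda_a|\le n^4$.

To a set $J$ of class $a$ we assign the number $v=\lambda_a-\delta|J|$, a vector $p$ vanishing outside $J$, and vectors $g$ vanishing on $J$, according to the following table.

| $i$ lies in | $P_a$ | $A_a\setminus P_a$ | $V\setminus(A_a\cup D_a)$ | $D_a$ |
|---|---|---|---|---|
| $p_i$, for $i\in J$ | $\Lambda$ | $\omega$ | $-1$ | $-1$ |
| $g_i$, for $i\notin J$ | $-1$ or $-n$ | $-1$ or $-n$ | $\omega$ | $\Lambda$ |

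We call $(p,v)$ the *target* of $(J,a)$, and say that the planes $v+g\cdot y$ *belong to* $(J,a)$. The point $p$ will be the answer to a pooling step. For that purpose the target must lie above the planes of all other pairs.

**LEMMA 1:** Let $K$ have class $b$ and target $(p,v)$. Let $\ell$ belong to $(J,a)\ne(K,b)$. Suppose either that $J$ has class $a$, or that $T_a$ is free and $J$ has class $a$ in the list cut off after rank $a$. Then $\ell(p)\le v-\delta$.

**PROOF:** Let $g$ be the gradient of $\ell$. Only indices in $K\setminus J$ contribute to $g\cdot p$. Since free and tied terms are disjoint, $g_i$ and $p_i$ are never both $\Lambda$. Hence $g_ip_i\le n$ for every $i$.

CASE I: $a=b$. Every index in $K\setminus J$ contributes at most $-\omega$. If there is such an index, then $\ell(p)\le\lambda_a-\omega\le v-\delta$. Otherwise $K\subsetneq J$, and $\ell(p)=\lambda_a-\delta|J|\le v-\delta$.

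CASE II: $\lambda_b>\lambda_a$. Then $\ell(p)\le\lambda_b-\Gamma+n^2\le v-\delta$.

CASE III: $\lambda_b<\lambda_a$. It suffices to find an index with $g_ip_i\le-\Lambda$, for then $\ell(p)\le n^4+n^2-n^5$. Either of the following supplies one:

(i) a free term of rank at most $b$, contained in $A_a$, which $K$ satisfies and $J$ does not;

(ii) a tied term of rank at most $a$, disjoint from $A_b$, which $J$ satisfies and $K$ does not.

Note that $A_a$ contains every free term if $T_a$ is tied, and that $A_b$ is disjoint from every tied term if $T_b$ is free.

Suppose $T_b$ is free and $T_a$ is tied. By (2.1), $T_b$ serves in (i) if $b>a$, and $T_a$ serves in (ii) if $a>b$.

Suppose both are free, so that $b<a$. If $J$ does not satisfy $T_b$, this term serves in (i). Otherwise, by (2.2), $J$ satisfies a tied term of rank between $b$ and $a$. By (2.1) for $K$, that term serves in (ii).

Suppose both are tied, so that $a<b$. If $K$ does not satisfy $T_a$, this term serves in (ii). Otherwise $K$ satisfies a free term of rank between $a$ and $b$. By (2.1) for $J$, that term serves in (i). ∎

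## 3. CONSTRUCTION OF THE FUNCTION

Fix a procedure. Let

$$h=\lceil3\ln n\rceil,\qquad m=\lfloor n/(50h)\rfloor,$$

and let $R$ be an integer with $1\le R\le n/(8h)$. We answer $Rm$ steps in phases $r=0,\dots,R-1$. A phase consists of an opening, $m$ steps and a closing. We call these events *moments* and number them consecutively; there are at most $n^2$. At each moment we *issue* finitely many planes.

Phase $r$ works in $\mathbb R^{V_r}$. It ends by choosing two disjoint $h$-element sets $M_r^+,M_r^-\subset V_r$, which are deleted to form $V_{r+1}$. Thus $|V_r|\ge n/2$ always. Planes and targets are *lifted* from phase $r+1$ to phase $r$ by

$$\ell\mapsto\Lambda y(M_r^-)+\sigma^2\ell\bigl(\sigma^{-1}y|_{V_{r+1}}\bigr),\qquad
(p,v)\mapsto\bigl(\Lambda\mathbf 1_{M_r^+}+\sigma p,\ \sigma^2v\bigr).\tag{3.1}$$

Lifting multiplies $v-\ell(p)$ by $\sigma^2$. A plane of phase $r$, lifted all the way to phase $0$, becomes

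$$\Lambda\sum_{s<r}\sigma^s y(M_s^-)+\sigma^{2r}\ell\bigl(\sigma^{-r}y|_{V_r}\bigr).\tag{3.2}$$

Hence planes of phases $r$ and later can be compared in the coordinates of phase $r$.

Put $\eta=\sigma^{2R}$, $\mu=\eta n^{-12}$ and $\rho=\eta n^{-22}$. For a plane $\ell$ issued at moment $t$ and lifted to phase $0$, let

$$\tilde\ell(y)=\ell(y)-t\eta-\mu\, z\cdot y.$$

Here $z$ is the lifted point of the target of $(J,a)$ if $\ell$ was issued as belonging to $(J,a)$, and $z=0$ otherwise. Let $F_t$ and $\tilde F_t$ be the maxima of $\ell$ and of $\tilde\ell$ over the planes issued up to and including moment $t$. Let $\varphi$ be a smooth probability density supported in $\|y\|\le\rho$, and set

$$q=\frac\mu2\Bigl(x_1^2+\sum_i y_i^2\Bigr),\qquad f_t=\varphi*\tilde F_t+q.$$

Each $f_t$ satisfies 1°. A step at moment $t$ is answered according to $f_t$. We denote the last of these functions by $f$.

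We now describe phase $r$, writing $V=V_r$. It maintains a list, initially $T_0$ alone, and a set $U$ of unused indices, initially $V$. The elements of each appended term are removed from $U$. Certain sets will be *recorded* as high or low. Let

- $\mathcal A^+$ consist of the $h$-element subsets of $U$ contained in no set recorded as high;
- $\mathcal A^-$ consist of the $h$-element subsets of $U$ meeting every set recorded as low.

Both families shrink during the phase.

A set is *safe* if it is low, or if it contains no member of $\mathcal A^+$. To *issue the safe planes* means the following: for each safe $J$, with current class $a$, issue every plane belonging to $(J,a)$ that has no coefficient $-1$ on a free term of the current list.

**Opening.** Issue the *walls* $Z(-y_i-2)$ and $Z(y_i-2\Lambda)$ for all $i\in V$.

**The $\tau$th step, if it is a pooling step with set $J$.** Say that $J$ *passes* phase $s$ if $M_s^+\subset J$ and $M_s^-\cap J=\emptyset$. If $J$ fails to pass some earlier phase, change nothing. Otherwise let $K=J\cap V$.

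- If $|K|\ge|V|/2$ and $K$ contains a member of $\mathcal A^+$, append one such member as a free term of rank $20\tau+1$.
- If $|K|<|V|/2$ and $K$ is disjoint from a member of $\mathcal A^-$, append one such member as a tied term of that rank.

Whether or not a term was appended, record $K$ as high or low according to the resulting list, and issue the safe planes.

**The $\tau$th step, if it is a line step with set $E$.** Let $\Pi$ be the union of the current free terms. Put $\beta=\Gamma(n-20\tau-5)$ and $\gamma=\sigma^{2r}\Gamma$. The *candidates* are the walls and *shields*

$$\beta+Z(y_i-2\omega)\quad(i\in V\setminus\Pi),\qquad\quad
s_H(y)=\beta+\Lambda y(H)-y(U)\quad(H\in\mathcal A^-),$$

where $U$ and $\mathcal A^-$ are taken at the start of the step.

(a) Issue the safe planes. Let $G$ be the maximum of all issued planes and all candidates, lifted to phase $0$, and let $u=\min_E(G+q)$. Choose at most four of these planes whose maximum $G'$ satisfies, on $E$,

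$$G'+q\ge u,\qquad\text{and}\qquad G'+q\le u+6\gamma\ \Longrightarrow\ G+q\le u+6\gamma.\tag{3.3}$$

This is possible because $E$ lies in a line. The finitely many intervals $\{\ell+q<u\}$ have empty intersection, so some two of them do. The intersection of the compact intervals $\{\ell+q\le u+6\gamma\}$ equals that of some two of them.

(b) Issue the chosen candidates. For each chosen candidate wall, remove its index from $U$. For each chosen candidate $s_H$, append $H$ as a tied term, using ranks among $20\tau+1,\dots,20\tau+4$. Issue the safe planes again.

(c) Let $(x_1,y)$ minimize $f_t$ on $E$, where $t$ is the present moment, and put $c=\sigma^{-r}y|_V$. Append, as a free term of rank $20\tau+5$, a member $P$ of $\mathcal A^+$ that maximizes $\min_{i\in P}c_i$.

**Closing.** Append a member $M_r^-$ of $\mathcal A^-$ as a tied term of rank $20m+21$. Then append a member $M_r^+$ of $\mathcal A^+$ as a free term of rank $20m+22$. Declare all sets safe and issue the safe planes.

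All ranks used are at most $n/2$. We must check that the required choices exist.

**LEMMA 2:** The families $\mathcal A^+$ and $\mathcal A^-$ are never empty.

**PROOF:** A phase uses at most $5hm+2h\le n/8$ indices, so $|U|\ge\frac34|V|$ throughout.

A set $K$ with $|K|\ge|V|/2$ is recorded as high only if it contains no member of $\mathcal A^+$, since otherwise the appended term makes it low. Recording it therefore removes nothing from $\mathcal A^+$. Hence $\mathcal A^+$ always consists of the $h$-element subsets of $U$ that lie in no recorded high set of size less than $|V|/2$.

There are at most $m$ such sets. Each contains at most a fraction $(2/3)^h<1/n$ of the $h$-element subsets of $U$. Thus $\mathcal A^+\neq\emptyset$. The same argument, applied to the complements of the low sets, treats $\mathcal A^-$. ∎

**REMARK:** Every new free term is taken from $\mathcal A^+$, and every new tied term from $\mathcal A^-$. Consequently a recorded set keeps its class for the rest of the phase, and so does a safe high set. A recorded set does not satisfy both $M_r^+$ and $M_r^-$.

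We shall need some bounds on sizes. By downward induction on $r$, every plane of phase $r$, whether its own or lifted, has coefficients at most $Z$ and constant term at most $3n^{24}$ in absolute value. Every target has $-1\le p_i\le\Lambda$ and $|v|\le2n^4$. By (3.1), the following hold in phase $r$.

(3.4) A plane lifted from a later phase differs from $\Lambda y(M_r^-)$ by at most $1$ when $\|y\|\le3\Lambda$.

(3.5) A target lifted from a later phase has $|v|\le1$ and $p=\Lambda\mathbf 1_{M_r^+}+e$ with $\|e\|\le\omega$.

(3.6) Every plane of phase $r$ or later, other than the walls of phase $r$, satisfies $|\ell(y)|\le2n^4+n^6\|y\|$. When $\|y\|>3\Lambda$, some opening wall of phase $r$ is at least $Z\|y\|/3$.

The *final targets* of phase $r$ are the targets, for the completed list, of the sets $K\subset V_r$ that do not satisfy both $M_r^+$ and $M_r^-$. We also count $(0,0)$ as the final target of a phase $R$ that has no planes.

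**LEMMA 3:** Let $\ell$ be an issued plane and $(p,v)$ a final target, both lifted to phase $0$. Unless $\ell$ belongs to the pair that defines this target, in the same phase, we have $\ell(p)\le v-n^{43}\eta$.

**PROOF:** Let $r$ be the earlier of their two phases. Since $\sigma^{2r}\delta\ge n^{43}\eta$, it suffices to prove $\ell(p)\le v-\delta$ in phase $r$.

If $\ell$ is a wall of phase $r$, then $\ell(p)\le n^4-Z\omega$, which suffices. Indeed $-1\le p_i\le\Lambda$ for all $i$, and $p_i\le\omega$ at the index of an issued candidate wall, because that index never enters a free term. For the other planes there are three cases.

CASE I: The target comes from a later phase. We use (3.5). A plane of a low set has coefficients at most $\omega$ on $M_r^+$, so $\ell(p)\le-n^4/2+2$. A plane of a high set has nonpositive coefficients on $M_r^+$, and at least one is at most $-1$, because the set does not contain $M_r^+$. A shield has coefficient $-1$ throughout $M_r^+$. In these last two cases $\ell(p)\le n^4+1-\Lambda$.

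CASE II: The plane comes from a later phase. Let $K$ be the set defining the target, and use (3.4). If $K$ is high, then $p_i\le\omega$ on $M_r^-$, so $\ell(p)\le2\le v-\delta$. If $K$ is low, it meets $M_r^-$; otherwise it could be low only by satisfying $M_r^+$ as well. Since $p_i=-1$ on $K\cap M_r^-$, we get $\ell(p)\le1-\Lambda$.

CASE III: Both come from phase $r$. For planes belonging to a pair, apply Lemma 1 and the Remark. It remains to treat a shield $s_H$. Let $a$ be the rank of $H$, so that $\lambda_a\ge\beta+\Gamma$, and let the target be that of $(K,b)$.

If $\lambda_b\ge\lambda_a$, then $s_H(p)\le\beta+1+n\le v-\delta$. Otherwise $K$ is low, or is high with $b>a$, and so $H\cap A_b=\emptyset$. If $K$ meets $H$, then $p(H)\le-1$. If it does not, then $p(H)=0$, and by (2.1) and (2.2) it satisfies a free term of rank in $(a,b]$. That term lies in the set $U$ appearing in $s_H$, and $p_i=\Lambda$ on it. Either way $s_H(p)\le\beta+n-\Lambda$. ∎

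## 4. PROOF OF THE LOWER BOUND

We must show that every answer given remains correct for the last function $f$. We first dispose of the smoothing.

**LEMMA 4:** For every $t$ we have $|f_t-F_t-q|\le3n^2\eta$. If every plane issued after moment $t$ satisfies $\ell(y)\le F_t(y)$ at a given point $(x_1,y)$, then $f=f_t$ in a neighborhood of that point.

**PROOF:** If $\|y\|\le3\Lambda$, then $|\mu z\cdot y|\le3\eta/n$ for every plane. If $\|y\|>3\Lambda$, then by (3.6) every plane other than a wall of phase $0$ lies more than $1$ below an opening wall of that phase, both before and after perturbation. The walls themselves have $z=0$.

In both cases $|\tilde F_t(y)-F_t(y)|\le2n^2\eta$. Under the stated hypothesis we also get $\tilde\ell(y)\le\tilde F_t(y)-\eta/2$ for every later plane. Finally, each $\tilde\ell$ changes by at most $4\eta/n^2$ within distance $2\rho$. Since $\varphi$ is supported within distance $\rho$, both assertions follow. ∎

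**THEOREM 1:** The answer to every pooling step is correct for $f$.

**PROOF:** Let the step name $J$ at moment $t$. Let $s$ be the first earlier phase that $J$ fails to pass, or the current phase if there is none. The set $K=J\cap V_s$ defines a final target of phase $s$, and a plane belonging to its pair has been issued by moment $t$. For an earlier phase this was done at the closing. For the current phase it follows from the Remark, since a recorded set is safe.

Let $(z,v)$ be this target lifted to phase $0$. Since $J$ passes all phases before $s$, the vector $z$ vanishes outside $J$. By (3.2), the planes belonging to the pair do not depend on the coordinates in $J$. They equal $v$ at $z$, and by Lemma 3 all other planes are lower there by at least $n^{43}\eta$.

Near $(0,z)$, therefore, $f_t$ is the sum of $q-\mu z\cdot y$ and a function of the $y_i$ with $i\notin J$. Hence $(0,z)$ minimizes $f_t$ on $E_J$. No later plane exceeds $v=F_t(z)$ at $z$, so Lemma 4 gives $f=f_t$ near this point. By strict convexity it is also the unique minimizing point of $f$ on $E_J$. ∎

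**THEOREM 2:** The answer to every line step is correct for $f$. If the point returned lies in $S$, the value of $f$ there is at least $n^{50}\eta$.

**PROOF:** We use the notation of the step. In the coordinates of its phase, let

$$Q=\{w:\ -3\le w_i\le3\Lambda\text{ for all } i\in V,\ \ w_i\le3\omega\text{ for } i\notin\Pi\}.$$

Outside $Q$, some opening wall or candidate wall is at least $n^{12}$. By (3.6) we obtain:

(4.1) Outside $Q$, the largest of these walls exceeds by at least $6\Gamma$ every plane of this or a later phase, other than the walls of this phase.

On $Q$ we have $s_H(w)\ge\beta+\Lambda w(H)-1$. Also, for any plane $\ell$ of this phase belonging to a pair $(J,a)$, the table gives $g_iw_i\le3n$ for every $i$. Suppose that $J$ satisfies a tied term $H$ of rank at most $a$, and that $H$ was in $\mathcal A^-$ at the start of the step. Then

$$\ell(w)\le\lambda_a+\Lambda w(H)+3n^2\le s_H(w)+(\lambda_a-\beta)+\Gamma\qquad(w\in Q).\tag{4.2}$$

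We first show that $F_t\le G+5\gamma$ everywhere. Only the safe planes issued in (b) need attention, and by (4.1) only on $Q$. If the class of such a plane is one of the ranks appended in (b), apply (4.2) with $\lambda_a\le\beta+4\Gamma$. If its class $a$ is older, let $U$ be the unused set at the start of the step. A plane belonging to $(J\setminus U,a)$, with the same coefficients outside $U$, was issued in (a). On $Q$ the two planes differ by at most $6n^2+1\le\Gamma$.

Let $(x_1,y)$ be the point returned. Since $6n^2\eta\le\gamma$, Lemma 4 shows that $F_t+q\le u+6\gamma$ there. As $G'\le F_t$, both parts of (3.3) apply and give

$$F_t(y)\ge G(y)-6\gamma.\tag{4.3}$$

Now let $\ell$ be any plane issued after this step. We show that $\ell(y)\le F_t(y)$, making the comparison at the point $c$ of (c). By (4.3), it suffices to show either that $\ell(c)$ lies at least $6\Gamma$ below a candidate, or that it does not exceed a plane already issued.

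A later wall of this phase lies at least $20\Gamma$ below the candidate wall with the same index. For all other planes we may assume $c\in Q$, by (4.1). A plane of a later phase satisfies $\ell(c)\le s_{M_r^-}(c)-\beta+2$ by (3.4), which suffices.

There remain the planes of this phase that belong to a pair $(J,a)$. Let $\mathcal L$ be the list and $U'$ the unused set at the end of (b). Let $b$ be the greatest rank, not exceeding $a$, of a tied term satisfied by $J$.

CASE I: $b$ is not a rank of $\mathcal L$. Then $a\ge b\ge20\tau+21$, so $\lambda_a\le\beta-16\Gamma$. Apply (4.2) with $H=T_b$.

CASE II: $b$ is a rank of $\mathcal L$ and $a$ is not. Then $T_a$ is free. By (2.2), $T_b$ is the last term of $\mathcal L$ that $J$ satisfies. So $J$ is high in $\mathcal L$, with some class $a'$.

A plane $\ell'$ belonging to $(J\setminus U',a')$ was issued in (b). Its coefficients agree with those of $\ell$ on $\Pi\cup D_{a'}$. Every other index contributes at most $3n$ to $\ell(c)$ and at least $-3n\omega$ to $\ell'(c)$. Since $\lambda_{a'}-\lambda_a\ge n^4$, we have $\ell(c)\le\ell'(c)$.

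CASE III: $a$ is a rank of $\mathcal L$. If $T_a$ is free, then $\ell$ itself was already issued in (b). Suppose $T_a$ is tied. Then $J$ does not contain the term $P$ appended in (c), and $\ell$ has coefficient $-n$ on $P\setminus J$. Put

$$\theta=\min_{i\in P}c_i,\qquad B=\{i\in U': c_i>\max(\theta,\delta)\}.$$

By the choice of $P$, the set $J'=(J\setminus U')\cup B$ was safe at the end of (b), and its class was $a$. Hence the following plane $\ell'$ belonging to $(J',a)$ was issued. It has the coefficients of $\ell$ outside $U'$. On $U'\setminus B$ its coefficient is $-1$ where $c_i\ge0$ and $-n$ where $c_i<0$.

In either plane, count the contribution of $i\in U'$ as $-\delta$ if $i$ lies in the plane's set, and as $g_ic_i$ otherwise. Apart from these contributions the two planes agree. Each contribution is at most

$$\psi_i=\max(-\delta,\,-c_i,\,-nc_i).$$

The plane $\ell'$ attains $\psi_i$ except where $\delta<c_i\le\theta$, and there it falls short by at most $\theta-\delta$. If $\theta\le\delta$, we are done. If $\theta>\delta$, the total shortfall of $\ell'$ is at most $n(\theta-\delta)$, whereas $\ell$ falls short by at least $n\theta-\delta$ at an index of $P\setminus J$. So again $\ell(c)\le\ell'(c)$.

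Lemma 4 now gives $f=f_t$ near the point returned, which proves the first assertion.

If that point lies in $S$, then $c\ge0$. Some shield or wall is then at least $\beta-1$ at $c$, according as $c$ does or does not lie in $Q$. The first sum in (3.2) is nonnegative, so (4.3) gives

$$F_t(y)\ge\sigma^{2r}(\beta-1-6\Gamma)\ge n^{55}\eta.$$

The second assertion follows from Lemma 4. ∎

We can now prove the main result.

**THEOREM 3:** There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $2^{-n}\le\varepsilon\le n^{-80}$,

$$c_0\,\frac{n\ln(1/\varepsilon)}{\ln^2n}\ \le\ \mathcal N(n,\varepsilon)\ \le\ \lceil e\,n\ln(2/\varepsilon)\rceil .$$

In particular, a deterministic procedure that finds the exact minimum over $S$ of every function satisfying 1° and 2° needs $\Omega(n^2/\log^2n)$ pooling and line steps in the worst case.

**PROOF:** For a convex function with values in $[-1,1]$ on a convex body in $\mathbb R^n$, the center of gravity method has error at most $2(1-1/e)^{k/n}$ after $k$ evaluations of the function and its gradient [2, Theorem 2.1]. Each evaluation is a line step. Applying this to $S\cap[-1,1]^n$ gives the upper bound.

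For the lower bound take

$$R=\Bigl\lfloor\frac{\ln(1/\varepsilon)}{80\ln n}\Bigr\rfloor,$$

so that $1\le R\le n/(8h)$. Suppose a procedure uses fewer than $Rm$ steps. Add a line step at its output point, and then arbitrary steps until there are $Rm$. Apply the construction of Section 3, presenting to the procedure the rescaled function

$$\hat f(x)=n^{-28}f(n^7x).$$

The rescaling preserves $S$, the subspaces $E_J$ and the family of line steps. By Theorems 1 and 2, all answers are correct for $\hat f$.

The function $\hat f$ satisfies 1°. The bounds on the planes give $|f|\le n^{28}$ for $\|x\|\le n^7$. A minimizing point of $f$ over $S$ or $E_J$ has $x_1=0$ and value at most $f(0)\le2n^4$. By (3.6) it has $\|y\|\le3\Lambda$, and hence $\|x\|<n^7$. Thus $\hat f$ satisfies 2°.

The final target of phase $R$ lifts to $(y^*,0)$, where

$$y^*=\Lambda\sum_{r<R}\sigma^r\mathbf 1_{M_r^+}\ge0.$$

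By Lemma 3 every issued plane is negative at $y^*$. Since $q(0,y^*)\le\eta$, Lemma 4 gives $\min_Sf\le4n^2\eta$. By Theorem 2, the value of $f$ at the rescaled output is at least $n^{50}\eta$. The error of the procedure on $\hat f$ therefore exceeds

$$n^{-28}\eta=n^{-52R-28}\ge n^{-80R}\ge\varepsilon.$$

Hence $\mathcal N(n,\varepsilon)\ge Rm$, which is the asserted bound. The last statement follows on taking $\varepsilon=2^{-n}$. ∎

**REMARK:** The proof does not cover randomized procedures, or exact minimization over affine subspaces other than lines and the $E_J$. We do not know whether the factor $\log^2n$ can be removed, or whether exact minimization requires substantially more than $n^2$ steps.
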